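# The Cost of Reach: Computational Limits of Randomization Inference for Zero-Effect Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruling out a large unaffected covariate region means ruling it out at every location. Li and Zhang (2026) do this with local randomization tests and obtain a finite-sample valid upper confidence bound at a cost quadratic in the sample size $n$. We study how far this cost can be reduced in completely randomized experiments with $O(\log n)$-bit outcomes and $O(\log n)$ Monte Carlo draws.

Under the Orthogonal Vectors Hypothesis, we prove a lower bound for every valid procedure. For $0<\theta<1$, an excess of at most $n^\theta$ over the true size cannot be guaranteed in time $O(n^{2-\theta-\varepsilon})$, even with noiseless outcomes, once the dimension is a large enough constant. In dimension $O(\log n)$ this remains true when the true size is one, and there subsampling attains the exponent $2-\theta$.

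In low dimension the cost can be reduced. With one covariate, we compute the bound of Li and Zhang exactly in near-linear expected time, without an outcome model or monotone $p$-values. This relies on the draws being random: for worst-case draws, the same hypothesis forces essentially quadratic time. With a fixed number $d\ge2$ of covariates and nonnegative effects, we compute the bound with high probability in expected time $O(n^{2-2/(d+2)+\varepsilon})$.

## 1 Introduction

A randomized experiment can show that a treatment works on average and still leave open whom it reaches. A mailing may raise turnout overall, for example, while doing nothing for voters in some age range. Li and Zhang (2026) address this with an upper confidence bound for the size of the largest nearest-neighbour region in which no unit is affected. They test about $n^2$ regions and report the largest size that is not rejected. Sharing Monte Carlo draws makes the cost quadratic in $n$. With one covariate, bisection is faster, but its justification assumes that the computed $p$-values are monotone in the size.

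Other fast inversions of randomization tests also use the shape of the $p$-value function, such as monotonicity or quasiconcavity (Glazer and Stark, 2024; Zhang, 2026). Computational barriers are known for treatment effects under interference (Bhattacharya and Sen, 2025) and for robust confidence sets (Diakonikolas et al., 2026). Conditional quadratic lower bounds are known for kernel methods (Backurs et al., 2017) and for bichromatic closest pairs (Williams, 2018; Chen, 2020; Saha et al., 2026). To our knowledge, neither a computational lower bound nor a subquadratic exact search without monotonicity was known for zero-effect regions.

**Contributions.** We show that the quadratic cost is nearly removable with one covariate and, under a standard complexity hypothesis, unavoidable with many.

In Section 3, we consider one covariate. Exact computation is conditionally quadratic if the draws are treated as arbitrary input. For random draws, we construct a search that always returns the same bound in near-linear expected time. The main step shows that, whatever the observed data, few ranges of sizes can come close to non-rejection unless some size is actually not rejected.

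In Section 4, we extend the search to any fixed dimension. For nonnegative effects, the exponent of $n$ falls to $3/2+\varepsilon$ in two dimensions and stays below two in every dimension.

In Section 5, we prove a conditional trade-off between time and tightness for all valid procedures, whatever statistic they use. It implies that the exponent for exact computation tends to two as the dimension grows. It also implies that, in logarithmic dimension, the statistical guarantees of Li and Zhang cannot be obtained polynomially faster than by their own method.

Our search borrows the idea of refining only the intervals on which a random path could reach a target (Grill et al., 2018; Walter and Wiese, 2020). Bounding running time by counting near misses comes from smoothed analysis (Beier and Vöcking, 2006). Here the path is an order statistic of several permutation processes, and both its weights and the target are arbitrary.

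## 2 From randomization tests to a search problem

### 2.1 Preliminary: the upper confidence bound

Unit $j\in[n]$ has fixed potential outcomes $Y_j(0),Y_j(1)$ and effect $\tau_j=Y_j(1)-Y_j(0)$. The assignment $Z$ is uniform over binary vectors with $n_1$ ones, where $\pi=n_1/n\in[\pi_{\min},1-\pi_{\min}]$ for a fixed $\pi_{\min}>0$. We observe $Y_j=Y_j(Z_j)$.

Let $g_j\in[n]^d$ be the vector of covariate ranks, so each coordinate runs through a permutation of $[n]$. The neighbourhood $N_i^{(k)}$ consists of the $k$ units nearest to $i$ in Euclidean distance between rank vectors, with ties resolved by the first rank. For $d=1$ these are exactly the contiguous blocks. The target $K_0$ is the largest size of a neighbourhood on which $\tau$ vanishes, or zero if there is none.

Draw $Z^{(1)},\dots,Z^{(M)}$ independently from the design. For a region $B$ with mean outcome $\bar Y_B$, put

$$
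T_B(z)=\sum_{j\in B}(z_j-\pi)(Y_j-\bar Y_B),\qquad
p_B=\frac{1+\#\{m:T_B(Z^{(m)})\ge T_B(Z)\}}{M+1}.
$$

If $\tau$ vanishes on $B$, exchangeability gives $\mathbb P(p_B\le\alpha)\le\alpha$. The bound of Li and Zhang is the largest size $\widehat K$ of a neighbourhood with $p_B>\alpha$.

Let $\kappa=\lfloor\alpha(M+1)\rfloor$. We assume $\kappa\ge1$, since otherwise nothing is rejected. If $q_B$ is the $\kappa$th largest of the $M$ simulated statistics, then

$$
p_B>\alpha\quad\Longleftrightarrow\quad q_B\ge T_B(Z).
$$

### 2.2 Measuring computation

We count operations on words of $O(\log n)$ bits. Throughout, $n$ is sufficiently large, $M\le n$, and outcomes are integers of absolute value at most $n^{c_0}$ for a fixed $c_0$. Rescaling covers outcomes recorded to fixed precision. Expected times average over the assignment, the draws and any internal randomness, with covariates and potential outcomes fixed.

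**Assumption 2.1 (Orthogonal Vectors Hypothesis, OVH).** For every $\varepsilon>0$ there is $c$ such that the following problem has no randomized algorithm with time $O(N^{2-\varepsilon})$ and error probability at most $1/3$. Given $\mathbf a_1,\dots,\mathbf a_N,\mathbf b_1,\dots,\mathbf b_N\in\{0,1\}^D$, where $D=\lceil c\log N\rceil$, decide whether $\langle\mathbf a_s,\mathbf b_t\rangle=0$ for some $s,t$.

OVH is unproved. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). Our algorithms do not depend on it.

## 3 Fast computation in one dimension

### 3.1 Arbitrary draws are costly

**Theorem 3.1 (Worst-case draws).** *Assume OVH and let $d=1$. For every $\alpha\in(0,1)$ and $\varepsilon>0$, there is $C$ such that no algorithm computes $\widehat K$ in time $O(n^{2-\varepsilon})$ for all inputs $(Y,Z,Z^{(1)},\dots,Z^{(M)})$ with $M\le C\log n$. This holds even when $\pi=1/2$ and all outcomes lie in $\{0,1,3\}$.*

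Bisection therefore has no replacement that is both exact and polynomially faster than quadratic on every input. We use the randomness of the draws instead.

### 3.2 Speed-up: pruning with random draws

A *chain* is an ordered list of distinct units. For $d=1$ we use the chains $(i,i+1,\dots,n)$, whose prefixes are all the blocks. Within one chain, relabel the units $1,\dots,n'$ and write $T_k,q_k,\bar Y_k$ for the prefix of size $k$. Let $k^*$ be its largest non-rejected size. Size one is never rejected.

We arrange the sizes $2,\dots,n'$ in a binary forest with $O(\log n)$ roots. A *node* is an interval $J=\{a+1,\dots,a+w\}$, where $w$ is a power of two, and its children are its halves. Its scale $s_J\ge0$ is defined by

$$
s_J^2=\sum_{j\in J}(Y_j-\bar Y_a)^2 .
$$

Each node has a *probe* $k_J\in\{a,\dots,a+w\}$, chosen from the observed data alone.

The *pruned search* visits nodes depth first, starting with the larger sizes. At a leaf $\{k\}$, it stops and returns $k$ if $q_k\ge T_k(Z)$. At any other node, it skips the whole subtree if

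$$
T_{k_J}(Z)-q_{k_J}>34\sqrt L\,s_J,\qquad L:=\lceil10\log n\rceil. \tag{1}
$$

If no leaf is returned, it returns one. We report the maximum over chains.

**Lemma 3.1 (Few near misses).** *Fix any observed data, chain, forest and probes. With probability $1-O(n^{-6})$ over the draws, only $O(\kappa^2\log^6n)$ nodes with $\max J\ge k^*$ fail (1).*

For $d=1$, take the nodes whose units, in their original numbering, form dyadic intervals $\{uw+1,\dots,(u+1)w\}$. Let the probe minimize $G_k(Z)$ over $a\le k\le a+w$, where

$$
G_k(z)=\sum_{a<j\le k}(z_j-\pi)(Y_j-\bar Y_J).
$$

This sum involves only the units of $J$, so each probe is found once and shared across chains.

Before searching, we check the following for every dyadic interval $J\subseteq[n]$ and every $k\in J$:

$$
\Big|\sum_{a<j\le k}(z_j-\pi)\Big|\le\sqrt{Lw},\qquad
G_k(Z^{(m)})^2\le L\sum_{j\in J}(Y_j-\bar Y_J)^2. \tag{2}
$$

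The first inequality is checked for $Z$ and all draws, and the second for all draws. If a check fails, we run the full quadratic search.

**Theorem 3.2 (Random draws).** *Let $d=1$. The procedure above returns $\widehat K$ on every input. For all potential outcomes allowed in Section 2.2, its expected time is $O(\kappa^2Mn\log^6n)$.*

The power analysis of Li and Zhang needs only $M\asymp\log n$, for which the time is $O(n\log^9n)$. The search visits at most $2n$ nodes per chain, so its cost never exceeds $O(Mn^2)$.

The exponent one is optimal. If all outcomes are zero, then $\widehat K=n$. Now give effect one to a large constant number of randomly chosen units. A draw matches the observed statistic on $[n]$ only if it treats every unit with outcome one, so Markov's inequality gives $\widehat K<n$ with probability at least $0.9$. Telling the two cases apart requires reading $\Omega(n)$ outcomes.

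## 4 Extension to higher dimensions

For $d\ge2$, the chains are the $n$ neighbour orderings. We use dyadic intervals of sizes as nodes and take the probe $k_J=a$. Nonnegative effects cannot create a downward drift in the observed statistic, so a clear rejection at $a$ extends across the node.

Writing down the orderings would already take quadratic time. We instead obtain the sums at each visited node by geometric range searching, and we omit the checks (2).

**Theorem 4.1 (Fixed dimension).** *Fix $d\ge2$ and $\varepsilon>0$, and let $U$ be the output of the pruned search. For effects of any sign, $\mathbb P(U\ge K_0)\ge1-\alpha-1/n$. If every $\tau_j\ge0$, then $\mathbb P(U=\widehat K)\ge1-1/n$ and the expected time is*

$$
O\big(\kappa^2M\,n^{2-2/(d+2)+\varepsilon}\big).
$$

The power analysis of Li and Zhang also assumes nonnegative effects. We need none of its conditions on noise or geometry.

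## 5 Theory for all valid procedures

### 5.1 Setup

A procedure is any randomized algorithm that maps the covariates, outcomes and assignment to a number $U$. It is *valid* if $\mathbb P(U\ge K_0)\ge1-\alpha$ in every experiment. Reporting $n$ is valid and costs nothing, so a lower bound must also require some tightness. We require it only on a statistically easy class.

**Definition 5.1 (Simple experiment).** An experiment is *binary* if $\pi=1/2$, $Y_j(0)=0$ and $Y_j(1)\in\{0,1\}$ for all $j$. It is *simple* if, in addition, $K_0\ge1$ and every neighbourhood of size $k>K_0$ contains at least $(k-K_0)/2$ affected units.

Simple experiments satisfy the assumptions in Section 5.2 of Li and Zhang, with no noise and with $\beta=0$, $\nu=1$ and $\lambda=1/2$ in their notation.

**Proposition 5.1 (Tightness in quadratic time).** *In a binary experiment, $\widehat K\ge K_0$ always. In a simple experiment, $\widehat K\le K_0+512L$ with probability at least $1-1/n$.*

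### 5.2 Time and tightness

**Theorem 5.1 (Lower bound).** *Assume OVH. Fix $\theta\in(0,1)$, $\varepsilon>0$, and $\alpha,\zeta>0$ with $\alpha+\zeta<1$. There are constants $d_0$ and $C$ such that no valid procedure has both expected time $O(n^{2-\theta-\varepsilon})$ and*

$$
\mathbb P(U-K_0\le n^\theta)\ge1-\zeta
$$

*for all large $n$, throughout either of the following classes:*

1. *the simple experiments in any fixed dimension $d\ge d_0$;*
2. *the simple experiments with $K_0=1$ and $d\le C\log n$.*

*This holds even if validity is required only in binary experiments.*

In the second class, the exponent is attained.

**Proposition 5.2 (Upper bound).** *For every $d$ and every integer $h$ with $1280L\le h\le n$, there is a valid procedure with expected time $O(dn^2L/h)$ such that $\mathbb P(U\le h)\ge1-1/n$ in every simple experiment with $K_0=1$.*

Three consequences follow under OVH.

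First, consider algorithms that return $\widehat K$ with probability at least $2/3$ whenever effects are nonnegative, with $M=O(\log n)$. By Proposition 5.1, they satisfy the coverage and tightness conditions of Theorem 5.1 for every $\theta>0$, with both error probabilities at most $2/5$. Their best time exponent therefore tends to two as $d\to\infty$. By Theorems 3.2 and 4.1, it is below two for each $d$.

Second, the upper-bound theorem of Li and Zhang guarantees excess $O(\sqrt{K_0\log n}+\log n)$ in simple experiments. By part 2, no valid procedure with that guarantee runs in time $O(n^{2-\varepsilon})$ in dimension up to $C(\varepsilon)\log n$.

Third, suppose we ask only for their nearly minimax excess $O(\sqrt{n\log n})$. Part 1 still rules out time $O(n^{3/2-\varepsilon})$ in a large enough fixed dimension.

**Summary.** Table 1 collects the exponents.

*Table 1. Exponent of $n$ in the running time, with $M=O(\log n)$, up to arbitrarily small constants. Lower bounds above one assume OVH, and the constants in $O(\log n)$ depend on how closely they are approached. The full search of Li and Zhang has exponent two throughout.*

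| Dimension | Task | Setting | Exponent |
|---|---|---|---|
| $1$ | Compute $\widehat K$ | Worst-case draws | $2$ |
| $1$ | Compute $\widehat K$ | Random draws | $1$ |
| Fixed $d\ge2$ | Compute $\widehat K$ with high probability | Nonnegative effects | At most $2-\frac2{d+2}$; tends to $2$ |
| Large fixed $d$ | Any valid bound with excess $n^\theta$ | Simple experiments | At least $2-\theta$ |
| $O(\log n)$ | Any valid bound with excess $n^\theta$ | Simple experiments, $K_0=1$ | $2-\theta$ |

## 6 Discussion

The Monte Carlo draws that calibrate the local tests also make them cheap to invert. With one covariate, their randomness replaces the monotonicity assumption. With many covariates, the obstacle is the geometry of the neighbourhoods, and under OVH no change of statistic avoids it.

Our results are asymptotic. We have not optimized the logarithmic factors or the factor $\kappa^2$, and we report no timings. The lower bounds use constructed covariates and do not address independent uniform ones. Several exponents remain open: for exact computation in each dimension $d\ge2$, for effects of both signs in those dimensions, and for excess $\sqrt{n\log n}$ in large dimension, where we obtain only the range from $3/2$ to $2$.

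## Appendix A Technical proofs

We use a conditioning device from Li and Zhang. Complete randomization is the law of independent $\mathrm{Bernoulli}(\pi)$ variables conditioned on their sum being $n_1$, an event of probability at least $1/(n+1)$. Any event is therefore at most $n+1$ times as likely under the design as under the Bernoulli law. For fixed coefficients $c_j$, Hoeffding's inequality gives

$$
\mathbb P\Big\{\Big|\sum_jc_j(Z_j-\pi)\Big|>\sqrt L\,\|c\|\Big\}\le2(n+1)e^{-2L}. \tag{3}
$$

For a node $J=\{a+1,\dots,a+w\}$ and $a\le k\le a+w$, expansion gives

$$
T_k(z)-T_a(z)=\sum_{a<j\le k}(z_j-\pi)(Y_j-\bar Y_a)-(\bar Y_k-\bar Y_a)\sum_{j\le k}(z_j-\pi). \tag{4}
$$

By Cauchy–Schwarz,

$$
|\bar Y_k-\bar Y_a|\le\frac{\sqrt{k-a}\,s_J}{k}\le\frac{s_J}{\sqrt k},
\qquad |\bar Y_J-\bar Y_a|\le\frac{s_J}{\sqrt w}. \tag{5}
$$

### A.1 Proof of Theorem 3.1

Take an instance of the problem in Assumption 2.1. We may assume that no vector is zero. Choose $M=O(D/\alpha)$ with $\kappa=D$, so that $M\ge D$. Arrange $n=8N+2$ units in consecutive pairs, in this order:

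| Pairs | Outcomes | Observed assignment |
|---|---|---|
| $N$ left pairs | $(3,3)$ | $(1,0)$ |
| $N$ padding pairs | $(0,0)$ | $(1,0)$ |
| One central pair | $(1,0)$ | $(1,0)$ |
| $N$ padding pairs | $(0,0)$ | $(1,0)$ |
| $N$ right pairs | $(3,3)$ | $(0,1)$ |

Each draw is obtained from $Z$ by swapping assignments within some pairs. Every draw swaps the central pair. Draw $m\le D$ also swaps left pair $s$ if $\mathbf a_{s,m}=0$, and right pair $t$ if $\mathbf b_{t,m}=0$.

A block $B$ of size at least $4N+2$ contains the central pair. At most half its outcomes equal $3$, so $\bar Y_B\le2$. Let $r_m$ count the pairs that are swapped in draw $m$ and cut by an end of $B$. The unit of such a pair that lies in $B$ is a control. Hence

$$
T_B(Z)-T_B(Z^{(m)})=1-r_m(3-\bar Y_B),
$$

which is nonpositive exactly when $r_m\ge1$.

Thus $B$ is not rejected exactly when $r_m\ge1$ for all $m\le D$. Since no vector is zero, this means that $B$ cuts a left pair $s$ and a right pair $t$ with $\langle\mathbf a_s,\mathbf b_t\rangle=0$. Any block that cuts a left and a right pair has size above $4N+2$. So $\widehat K\ge4N+2$ exactly when an orthogonal pair exists, and OVH gives the result. ∎

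### A.2 Proof of Lemma 3.1

We first record a standard consequence of Cramér's exponential tilting.

**Lemma A.1.** *There is an absolute constant $C_1$ with the following property. Let $X=\sum_jb_j\xi_j$ with independent uniform signs $\xi_j$. Suppose $|b_j|\le\eta$ and $\sigma:=\|b\|\ge C_1\eta\sqrt L>0$. For every $x$, either $\mathbb P(X\ge x-\eta)\le e^{-L}$ or*

$$
\mathbb P(X\ge x-\eta)\le(1+C_1\eta\sqrt L/\sigma)\,\mathbb P(X\ge x).
$$

*Proof.* Rescale so that $\sigma=1$. Taking $C_1$ large makes $\eta\sqrt L$ as small as needed. For $x>2\sqrt L$, Hoeffding's inequality gives the first alternative. For $x\le0$, the Berry–Esseen theorem gives $\mathbb P(x-\eta\le X<x)=O(\eta)$, while $\mathbb P(X\ge x)\ge1/2$.

For $0<x\le2\sqrt L$, let $\mathbb P_\lambda$ have density proportional to $e^{\lambda X}$. For $0\le\lambda\le4\sqrt L$, the variance $\sum_jb_j^2\operatorname{sech}^2(\lambda b_j)$ lies in $[1/2,1]$. It is the derivative of the mean, so some $\lambda$ in this range gives mean $x$. Berry–Esseen then yields

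$$
\mathbb P_\lambda(x-\eta\le X<x)=O(\eta),\qquad
\mathbb P_\lambda(x\le X\le x+L^{-1/2})\ge cL^{-1/2}
$$

for an absolute $c>0$. Over these two intervals, $e^{\lambda X}$ varies by a factor of at most $e^5$. The ratio of their untilted probabilities is therefore $O(\eta\sqrt L)$. ∎

**Roadmap.** We assign to each node a window of earlier nodes that supplies fresh randomness. We show that this randomness turns a near miss into a non-rejection with constant probability. Disjoint windows then give repeated trials.

**1. Grouping the nodes.** Only $O(\log n)$ nodes have $a\le k^*\le a+w$, so it suffices to count those with $a>k^*$. Their probes are rejected. In particular, they satisfy (1) if $s_J=0$.

A nonzero $s_J$ lies in $[1/n,2n^{c_0+1/2}]$, because $a\bar Y_a$ is an integer. Partition all nodes with $s_J>0$ into $O(\log^2n)$ groups, each with a common width $w$ and with $s\le s_J<2s$ for some $s\ge1/n$. The groups do not depend on the draws.

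Fix a group and list its disjoint nodes from left to right as $J_1,J_2,\dots$, with probes $k_t$. Define

$$
\mathcal H_t=\{q_{k_t}\ge T_{k_t}(Z)\}\ \subseteq\
\mathcal E_t=\{q_{k_t}\ge T_{k_t}(Z)-68\sqrt L\,s\}.
$$

If $J_t$ fails (1), then $\mathcal E_t$ occurs.

**2. Windows with bounded overlap.** Let $y_t\in\mathbb R^w$ list the outcomes in $J_t$, and let $\mu_t\in\mathbb R^w$ have all entries $\bar Y_{k_t}$. For $t\ge3$ we have $k_t\ge2w$, so (5) gives

$$
\|y_t-\mu_t\|\ge s_{J_t}-w\,s_{J_t}/k_t\ge s/2. \tag{6}
$$

Call $u<t$ *useful for $t$* if $\|y_u-\mu_t\|\ge s/6$. Put $R=\lceil C_2\kappa^2L^3\rceil$, where $C_2$ is a large constant depending on $c_0$ and $\pi_{\min}$. Let $W_t$ be the shortest interval of indices ending at $t$ that contains $R$ indices useful for $t$. If there is none, set $W_t=[t]$ and call $t$ deficient.

We claim that each index lies in at most $3R+2$ windows. Suppose the windows of $t_1<\dots<t_K$ share an index, and take $2R+2\le i<K$. The indices $t_1,\dots,t_{i-1}$ lie in both $W_{t_i}$ and $W_{t_K}$. There are at least $2R+1$ of them, so one is useful for neither $t_i$ nor $t_K$. It follows that $\|\mu_{t_i}-\mu_{t_K}\|<s/3$. By (6), $t_i$ is useful for $t_K$. Hence $K-2R-2\le R$, as claimed.

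All deficient windows contain index $1$, so there are at most $3R+2$ deficient indices. Discard these and the last $R$ indices. Colour the rest with $3R+2$ colours so that windows of one colour are disjoint. Greedy colouring in order of left endpoints achieves this.

**3. From a near miss to a non-rejection.** Fix a remaining index $t$. The norms $\|y_u-\mu_t\|$ of the $R$ useful indices in $W_t$ lie in $[s/6,2n^{c_0+1/2}]$. By the pigeonhole principle, $R'\gtrsim R/L$ of them lie in $[r,2r)$ for some $r\ge s/6$. Let $S$ be the union of these nodes and put $c_j=Y_j-\bar Y_{k_t}$. Then

$$
S\subseteq[k_t],\qquad \max_{j\in S}|c_j|\le2r,\qquad \sum_{j\in S}c_j^2\ge R'r^2.
$$

Pair each $j\in S$ with its own partner in $J_{t+1}\cup\dots\cup J_{t+R}$. All partners lie beyond $k_t$. Let $\mathcal G$ record, for every draw, the sum within each pair and all unpaired assignments.

Given $\mathcal G$, the pairs with sum one have independent uniform orientations. The statistics $T_{k_t}(Z^{(m)})$ are then independent. Each is a constant plus $\sum\xi_jc_j/2$, where the sum runs over its pairs with sum one. Write $\sigma_m^2$ for its conditional variance.

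Under the Bernoulli law, pairs have sum one independently with probability at least $\pi_{\min}$. Hoeffding's inequality and the conditioning device give

$$
\mathbb P\{\sigma_m^2<\pi_{\min}R'r^2/8\}\le(n+1)e^{-\pi_{\min}^2R'/8}\le e^{-L}.
$$

Suppose that none of these $M$ events occurs, and put $\eta=408\sqrt L\,r\ge68\sqrt L\,s$. For $C_2$ large, $C_1\eta\sqrt L/\sigma_m\le1/\kappa$ for every $m$.

Call draw $m$ *close* if $T_{k_t}(Z^{(m)})\ge T_{k_t}(Z)-\eta$. Let $\mathcal M$ be the set of close draws whose probability of being close, given $\mathcal G$, exceeds $e^{-L}$. Then

$$
\mathbb P(|\mathcal M|\ge\kappa\mid\mathcal G)\ge\mathbb P(\mathcal E_t\mid\mathcal G)-Me^{-L}.
$$

Given $\mathcal G$ and $\mathcal M$, Lemma A.1 shows that each member of $\mathcal M$ reaches $T_{k_t}(Z)$ with probability at least $(1+1/\kappa)^{-1}$, independently. If $|\mathcal M|\ge\kappa$, its first $\kappa$ members all do so with probability at least $1/e$, and then $\mathcal H_t$ occurs. Including the small-variance events, we obtain for every $A\in\mathcal G$

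$$
\mathbb P(A\cap\mathcal E_t\setminus\mathcal H_t)\le(1-e^{-1})\,\mathbb P(A\cap\mathcal E_t)+2Me^{-L}. \tag{7}
$$

**4. Repeated trials.** Fix a remaining index $t_0$ and consider the indices $t\ge t_0$ of its colour. Let $\phi_i$ be the probability that $\mathcal E_t$ occurs at least $i$ times and $\mathcal H_t$ fails at the first $i$ occurrences.

Let $A_{t,i}$ be the event that exactly $i$ occurrences precede $t$, all with this failure. Since windows of one colour are disjoint, $A_{t,i}$ depends only on units before the first node of $W_t$. It therefore belongs to the $\sigma$-field $\mathcal G$ for $t$. The events $A_{t,i}\cap\mathcal E_t$ are disjoint in $t$ and have total probability at most $\phi_i$. Summing (7) gives

$$
\phi_{i+1}\le(1-e^{-1})\phi_i+2nMe^{-L},\qquad\text{so}\qquad \phi_{3L}\le7n^2e^{-L}.
$$

The nodes with $a>k^*$ form a final segment of the group, on which no $\mathcal H_t$ occurs. Take a union bound over $t_0$. With probability at least $1-7n^{-7}$, that segment has fewer than $3L$ occurrences of $\mathcal E_t$ in each colour. Including the discarded indices, the group contributes $O(RL)=O(\kappa^2\log^4n)$ nodes. Summing over groups proves the lemma. ∎

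### A.3 Proof of Theorem 3.2

**1. Exactness.** Suppose (2) holds. A block of size $k$ is a disjoint union of dyadic intervals, with at most two of each width. Hence $|\sum_{j\le k}(z_j-\pi)|\le7\sqrt{Lk}$ in every chain. By (2), (4) and (5), for $Z$ and every draw,

$$
|T_k(z)-T_a(z)-G_k(z)|\le8\sqrt L\,s_J,\qquad a\le k\le a+w.
$$

The probe minimizes $G_k(Z)$, so $T_k(Z)\ge T_{k_J}(Z)-16\sqrt L\,s_J$. For the draws, (2) gives $|G_k|\le\sqrt L\,s_J$, so $q_k\le q_{k_J}+18\sqrt L\,s_J$.

Thus (1) implies that every size in $J$ is rejected, and each chain returns its $k^*$. If (2) fails, the full search is exact.

**2. Time.** The checks, probes and cumulative sums of $Y$, $Y^2$, $z$ and $zY$ take time $O(Mn\log n)$. Each visited node then costs $O(M)$, using linear-time selection for $q_k$.

The search opens only nodes that fail (1) and have $\max J\ge k^*$. It visits only their children and the roots. By Lemma 3.1 and (3), the total time is $O(\kappa^2Mn\log^6n)$ outside an event of probability $O(n^{-5})$. On that event it is $O(Mn^2)$. ∎

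### A.4 Proof of Theorem 4.1

**1. Pruning.** Fix a chain and a size $k\ge2$ such that its first $k$ effects are nonnegative. Let $J$ be a node containing $k$. For a draw, (3) and (5) bound each term on the right of (4) by $\sqrt L\,s_J$ in absolute value. They also bound the second term for $Z$.

For the first term with $Z$, work under the Bernoulli law and condition on $Z_1,\dots,Z_a$, which fixes $\bar Y_a$. Let $y_j^*$ be the point of $[Y_j(0),Y_j(1)]$ nearest to $\bar Y_a$. For either value of $Z_j$,

$$
(Z_j-\pi)(Y_j-y_j^*)\ge0,\qquad |y_j^*-\bar Y_a|\le|Y_j-\bar Y_a|.
$$

The first term is therefore at least $\sum_{a<j\le k}(Z_j-\pi)(y_j^*-\bar Y_a)$. These coefficients are fixed and have norm at most $s_J$. The term is thus at least $-\sqrt L\,s_J$, except with probability $(n+1)e^{-2L}$ under the design.

Consequently, with probability $1-O(n^{-17})$, every node containing $k$ satisfies

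$$
T_a(Z)-q_a\le T_k(Z)-q_k+4\sqrt L\,s_J.
$$

On this event, if $k$ is not rejected, none of these nodes is skipped and $U\ge k$.

Applying this to a largest zero-effect neighbourhood proves coverage. The case $K_0\le1$ is trivial. If all effects are nonnegative, a union bound over chains and sizes shows that, with probability $1-O(n^{-15})$, every chain returns its $k^*$.

**2. Time.** The neighbours $j$ of unit $i$ are ordered by the distinct integers $n\|g_i-g_j\|^2+g_{j1}$. This key is affine in the lifted point $(g_j,\|g_j\|^2)\in\mathbb R^{d+1}$, so each neighbourhood is cut out by a halfspace. Binary search finds the halfspace for a given size with $O(\log n)$ counting queries. A node then needs $O(M)$ weighted sums over halfspaces.

We use the following result of Chazelle et al. (1992). For fixed $p$ and $\delta>0$, and for $n\le m\le n^p$, a set of $n$ weighted points in $\mathbb R^p$ can be preprocessed in time $O(m^{1+\delta})$ so that each halfspace sum takes time $O(n^{1+\delta}/m^{1/p})$.

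Take $p=d+1$, $m=n^{2-2/(d+2)}$ and $\delta=\varepsilon/3$, with one structure for each of the $O(M)$ weight vectors. By Lemma 3.1 and part 1, the search visits $O(\kappa^2n\log^6n)$ nodes with probability $1-O(n^{-5})$. It always visits $O(n^2)$ nodes. The stated expected time follows. ∎

### A.5 Proofs of Propositions 5.1 and 5.2

When $\pi=1/2$, (3) shows that a fixed set of at least $64L$ units has treated fraction in $[3/8,5/8]$, except with probability $O(n^{-19})$.

**Proposition 5.1.** In a binary experiment, a zero-effect neighbourhood has only zero outcomes, so its $p$-value is one.

In a simple experiment, let $B$ be a neighbourhood with $|B|\ge K_0+512L$. It has at least $256L$ affected units. Apply the balance bound to $Z$ on $B$ and on its affected part. The number $S$ of units in $B$ with outcome one is then at least $96L$. Given $Z$, apply the bound to each draw on $B$ and on these $S$ units.

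Writing $\bar z_B$ for the treated fraction, we have $T_B(z)=\sum_{j\in B}z_jY_j-S\bar z_B$. Hence

$$
T_B(Z)\ge3S/8>S/4\ge T_B(Z^{(m)}).
$$

A union bound over neighbourhoods and draws completes the proof. ∎

**Proposition 5.2.** Retain each unit independently with probability $1280L/h$. Let $S_i$ be the $640L$ retained units nearest to $i$. Report $h$ if these sets exist and

$$
\sum_{j\in S_i}(Z_j-\pi)Y_j>\Big(L\sum_{j\in S_i}Y_j^2\Big)^{1/2}\quad\text{for every }i. \tag{8}
$$

Otherwise report $n$. The expected time is $O(dn^2L/h)$.

Coverage can fail only if $K_0>h$. In that case, fix a zero-effect neighbourhood $N_i^{(h)}$. By a Chernoff bound, it contains $S_i$ except with probability $e^{-160L}$. By (3), the probability of (8) is then $O(n^{-19})$, which is at most $\alpha$.

Now take a simple experiment with $K_0=1$. Each $N_i^{(\lfloor h/4\rfloor)}$ has at least $h/10$ affected units. With probability $1-O(n^{-18})$, Chernoff bounds and the balance bound give the following for all $i$:

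- the set $S_i$ exists;
- at most $640L$ units of this neighbourhood are retained, so all of them lie in $S_i$;
- at least $64L$ of them are affected, and at least $24L$ of those are treated.

Thus $S_i$ contains $S\ge24L$ units with outcome one. Since $S/2>\sqrt{LS}$, (8) holds. ∎

### A.6 Proof of Theorem 5.1

**Roadmap.** We place a cluster of affected units at the origin, where it stops every zero-effect neighbourhood. An orthogonal pair lets one centre collect $h$ extra unaffected units before reaching that cluster. Validity forces a procedure to allow for those units, while tightness forces it to exclude them when there is no such pair.

The fixed-dimensional case needs a dimension reduction due to Saha et al. (2026). We derive the effective form that we use from their Lemma 3.1, with the Chinese remainder step of Chen (2020).

**Lemma A.2.** *Fix $c,\delta>0$. In time $O(N^{1+2\delta})$, an instance of the problem in Assumption 2.1 can be converted into at most $N^\delta$ instances with integer vectors of constant dimension and entries at most $N^\delta$ in absolute value. The original has an orthogonal pair exactly when one of these does.*

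*Proof.* Their lemma provides absolute constants $c_1,\ell_0,w_0$ with the following property. For $b\ge1$, $\ell\ge\ell_0$ and $B=\lceil\ell^{c_1b\sqrt\ell}\rceil$, there are maps $f,g:\{0,1\}^b\to\{0,\dots,B-1\}^{w_0}$ and a set $V$ of integers. For all $x,y\in\{0,1\}^{b\ell}$, split into blocks of $b$ bits, the sum $\sum_{i\le\ell}\langle f(x_i),g(y_i)\rangle$ is at most $B$, and it lies in $V$ exactly when $\langle x,y\rangle=0$.

Fix $\ell$ and take $b=\lceil\frac12\log_2\log N\rceil$. There are $N^{o(1)}$ candidate pairs $(f,g)$, so exhaustive search finds one. We take $V$ to be the set of sums attained by orthogonal pairs.

Pad each input vector with zeros and split it into $r=\lceil D/(b\ell)\rceil$ pieces of $b\ell$ bits. Apply $f$ blockwise in the first list and $g$ in the second. Combine the $r$ images coordinatewise by the Chinese remainder theorem, using the first $r$ primes above $B$. Their product $P$ satisfies

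$$
\log P\le2r\log(B+r)=O(D\log\ell/\sqrt\ell)
$$

for large $N$, with an absolute constant. Choose $\ell$ so large that $w_0\ell P^2+1\le N^\delta$.

Two input vectors are orthogonal exactly when the inner product $v\in[0,w_0\ell P^2]$ of their images has all $r$ residues in $V$. For each such $v$, form an instance by appending $-1$ to the vectors of the first list and $v$ to those of the second. ∎

**1. Realizing a configuration by ranks.** Let $x_1,\dots,x_G\in\{-\rho,\dots,\rho\}^{d-1}$, with repetitions allowed. Put $Q=15d\rho G$ and $n=24d\rho Q$. Give *core* unit $j\in[G]$ the rank vector

$$
g_j=\big(Q(x_j+\rho\mathbf 1),0\big)+j\mathbf 1 .
$$

In each coordinate these ranks are distinct modulo $Q$ and at most $3\rho Q$. Add *filler* units $f\in[n-G]$. Filler $f$ takes rank $n+1-f$ in the last coordinate. In every other coordinate it takes the $f$th smallest unused rank, which lies in $[f,f+G]$. Every coordinate is now a permutation of $[n]$.

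For core units,

$$
\big|\,\|g_i-g_j\|^2/Q^2-\|x_i-x_j\|^2\,\big|\le5d\rho G/Q=1/3.
$$

The original squared distances are integers, so strict comparisons between them are preserved.

The core has diameter at most $n/8$. Every filler has a coordinate above $n/2$, so it lies at distance at least $3n/8$ from the core. It also has $G$ other fillers within distance $2G\sqrt d<n/8$. Hence a core centre meets the whole core before any filler, and a filler centre meets $G$ fillers before the core.

**2. Construction of the experiments.** Take $G=4N$. Place $2N$ unaffected core units at nonzero points $x_1,\dots,x_N,y_1,\dots,y_N$, and $2N$ affected core units at the origin. Let all fillers be affected. This defines a binary experiment.

A point $y$ is closer to a centre $x$ than the origin is exactly when

$$
\Delta(x,y):=\|y\|^2-2\langle x,y\rangle<0.
$$

If an unaffected centre has $K$ units with $\Delta<0$, including itself, then $K_0\ge K$.

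Suppose also that every unaffected centre has at most $K$ unaffected units with $\Delta\le0$. Then a neighbourhood of size $k>K$ contains at least $\min(k-K,2N)$ affected units. This holds for affected centres too, since their first $2N$ neighbours are affected. The neighbourhood also contains at least $k-2N$ affected units. The larger of these counts is at least $(k-K)/2$. So $K_0=K$ and the experiment is simple.

**3. Encoding orthogonality.** For Boolean vectors, put $u=(-2\mathbf a,1)$ and $v=(\mathbf b,1)$. For the integer vectors of Lemma A.2, use tensor squares as in Williams (2018): $u=(-2\,\mathbf a\otimes\mathbf a,1)$ and $v=(\mathbf b\otimes\mathbf b,1)$. In both cases, $\langle u,v\rangle=1$ for an orthogonal pair and $\langle u,v\rangle\le-1$ otherwise. Let the integer $H$ bound all squared norms of these vectors.

Given an integer $h\le N$, split the second list into at most $2h$ groups of size at most $\lfloor N/h\rfloor$. For each group, form a list $v_1,\dots,v_N$ that repeats every member at least $h$ times. We build one experiment per group.

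*Class 1.* Use the integer vectors and set

$$
x_s=(Hu_s,3H^2),\qquad y_t=(v_t,0).
$$

Here $\|x_s-x_{s'}\|\le2H^{3/2}<\|x_s\|$ and $\|y_t-x_s\|\ge3H^2>\|y_t\|$. Also, $\Delta(x_s,y_t)=\|v_t\|^2-2H\langle u_s,v_t\rangle$ is negative for orthogonal pairs and positive otherwise.

Without an orthogonal pair, part 2 gives a simple experiment with $K_0=K:=N$. With one, $K_0\ge K+h$. The dimension is constant and can be increased by appending zeros. Since $H=O(N^{4\delta})$ and $\rho=3H^2$, we have $n=O(N^{1+16\delta})$.

*Class 2.* Use the Boolean vectors, with $H=4D+1$. Put $E=\max\{4H+1,\lceil96\log N\rceil\}$, and draw $c_1,\dots,c_N$ uniformly from $\{-1,1\}^E$, once for all groups. By Hoeffding's inequality, with probability at least $1-1/N$, we have $\langle c_s,c_t\rangle\le E/4$ whenever $s\ne t$. Set

$$
x_s=E\,(u_s,c_s,0),\qquad y_t=(v_t,0,c_t).
$$

For $s\ne t$, both $\Delta(y_s,y_t)$ and $\Delta(x_s,x_t)/E^2$ are at least $E-2H-E/2>0$. For a non-orthogonal pair, $\langle x_s,y_t\rangle<0$, so $\Delta(x_s,y_t)$ and $\Delta(y_t,x_s)$ are positive. For an orthogonal pair, $\Delta(x_s,y_t)\le H+E-2E<0$.

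Without an orthogonal pair, we obtain a simple experiment with $K_0=K:=1$. With one, $K_0\ge K+h$. Here $d$ and $\rho$ are $O(\log N)$, so $n=O(N\log^4N)$.

**4. Lower bound on the time.** We may assume $\varepsilon<1-\theta$. Take $c$ from OVH for $\varepsilon/2$. Choose $\delta>0$ with $34\delta<\varepsilon/2$ and $(1+16\delta)\theta<1$. These choices determine $d_0$ and $C$. The sample size $n$ does not depend on $h$, so we may set $h=\lfloor n^\theta\rfloor+1$, which is at most $N$ for large $N$.

Suppose a procedure as in the theorem exists. Stop it after a large constant multiple of its expected-time bound, and report $n$ if it has not finished. This preserves validity. By Markov's inequality, tightness still holds with some $\zeta'<1-\alpha$.

For each constructed experiment, simulate an assignment and run the procedure. If its group contains a vector orthogonal to one in the first list, validity gives

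$$
\mathbb P(U\ge K+h)\ge1-\alpha.
$$

Otherwise, tightness bounds this probability by $\zeta'$. Repeating each experiment $O(\log N)$ times distinguishes the two cases, for all experiments at once, with probability $1-o(1)$.

There are at most $2hN^\delta$ experiments, each built in time $O(dn\log n)$. The total time is

$$
O\big(hN^\delta n^{2-\theta-\varepsilon}\log N\big)
=O\big(N^{2-\varepsilon+34\delta}\big)
=O\big(N^{2-\varepsilon/2}\big),
$$

which contradicts OVH. ∎
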